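# Truthful Envy-Free Auctions with Buyer Preselection

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyer preselection lets a seller exclude some buyers and require envy-freeness only among those admitted. For publicly known combinatorial valuations, it cannot increase the welfare of agent envy-free outcomes. We show that, for private valuations, it reconciles envy-freeness with incentives. Our mechanisms are truthful in expectation, and each of their outcomes has non-negative prices, is individually rational, and is agent envy-free among the admitted buyers. Our main result is such a mechanism for $n$ buyers with arbitrary valuations that approximates the optimal social welfare within $O(\log^2 n)$, with no restriction on running time. A loss of $\Omega(\log n)$ is unavoidable, already with polynomially many items. In polynomial time, given value and demand oracles, we obtain ratio $O(\sqrt m)$ for arbitrary valuations over $m$ items and ratio 2 for gross substitutes. Finally, in multi-unit markets preselection gives a constant ratio, while without it no constant ratio is possible.

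## 1. Introduction

Two basic requirements for an auction are *truthfulness* (nobody gains by lying) and *envy-freeness* (nobody prefers another buyer's bundle at the price that buyer paid). Each one alone is compatible with maximum social welfare, for arbitrary valuations. Together they are not, even for gross substitutes (Cohen, Feldman, Fiat, Kaplan, & Olonetsky, 2011; Feldman & Lai, 2012). One can satisfy both by serving a single buyer through a second-price auction, but this loses a factor $n$. For unrestricted valuations, we know of no earlier mechanism with both properties and ratio $o(n)$, even if only the winners must be free of envy.

Bilò, Flammini, Monaco, and Moscardelli (2022) asked what a seller gains from this last relaxation, which they call *buyer preselection*. Assuming that the seller knows the valuations, they proved that, for envy between buyers in combinatorial markets, she gains nothing. When valuations are private, however, preselection has another use.

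**Example 1.** Two identical items are for sale. Buyer 1 values one item at 10 and both at 15. Buyer 2 values any non-empty bundle at 6. The VCG mechanism gives one item to each and charges them 0 and 5, so buyer 2 envies buyer 1.

Suppose instead that a fair coin sets the price of an item to 0 or to 6. Buyer 1 is admitted only at the low price. Buyer 2 is admitted with probability $1/6$ at the low price and $5/6$ at the high price. Every admitted buyer receives one item, so no admitted buyer is envious. Each buyer is served with probability $1/2$ and, conditioned on being served, pays her VCG price in expectation.

Thus admission probabilities can turn common prices into personal expected payments. The difficulty is that, for general valuations, VCG payments can exceed every envy-free price of the efficient allocation.

### 1.1 Our Contribution

Throughout, *truthful* means truthful in expectation. Envy-freeness, individual rationality and non-negativity of prices must hold in every realized outcome. Excluded buyers receive nothing and pay nothing, and they may be envious.

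Our main result (Theorem 6) is a truthful envy-free mechanism with preselection that has ratio $O(\log^2 n)$ for arbitrary valuations. It does not run in polynomial time. Theorem 7 shows that the ratio must be $\Omega(\log n)$, even under Bayesian incentive compatibility.

The upper bound has two ingredients. The first generalizes Example 1: any truthful payment rule lying between two envy-free ones can be implemented at the cost of half the welfare. The second is a *layered auction*, which chooses one collection of bundles for a nested sequence of random submarkets. Up to a small error, it leaves every buyer an $\Omega(1/\log n)$ fraction of the utility that she would get at the lowest envy-free prices. This margin lets us replace personal payments by $O(\log^2 n)$ common surcharges.

We then give polynomial time mechanisms (Theorem 9). Finally, we show that in multi-unit markets the benefit of preselection is unbounded (Theorems 10 and 12). Table 1 summarizes the results.

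| Market type | Preselection | Upper bound | Lower bound |
|---|---|---|---|
| Combinatorial | yes | $O(\log^2 n)$ (Thm. 6) | $(\ln n)/6$ (Thm. 7) |
| Combinatorial, polynomial time with oracles | yes | $O(\sqrt m)$ (Thm. 9) | $m^{1/2-\epsilon}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (known) |
| Gross substitutes, polynomial time with oracles | yes | 2 (Thm. 9) | |
| Multi-unit, uniform price | yes | $O(1)$ (Thm. 10) | |
| Multi-unit, uniform price | no | | $\Omega(\log n/\log\log n)$ (Thm. 12) |
| Multi-unit, arbitrary prices | no | | $\Omega(\sqrt{\log n/\log\log n})$ (Thm. 12) |

Table 1: Welfare ratios of truthful envy-free mechanisms. Theorem 7 assumes $n\ge4$ and $m\ge 2n^{3/2}\ln n$. Theorem 12 assumes $m\ge n$.

#### 1.1.1 Comparison with Previous Results

VCG is envy-free for unit-demand buyers (Leonard, 1983), for superadditive valuations (Pápai, 2003), and for valuations that are additive up to a common capacity (Cohen et al., 2011). For unequal capacities, Cohen et al. rule out efficient, truthful and envy-free mechanisms with non-negative payments. Feldman and Lai (2012) remove the assumption on payments. These works ask for exact efficiency and protect all buyers from envy. By allowing randomization and preselection, we obtain ratio 2 on a class containing their counterexamples, and a polylogarithmic ratio on all valuations.

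Lavi and Swamy (2011) give a truthful $O(\sqrt m)$-approximation with no guarantee on envy. We make their mechanism envy-free among the admitted buyers at the cost of a factor 2.

### 1.2 Related Work

Guruswami et al. (2005) obtain envy-free prices from unit-demand equilibria with reserves, and Bilò et al. (2022, Theorem 17) apply unit-demand equilibria to a fixed collection of bundles. We use both ideas. Withholding part of an allocation to repair incentives appears, without money, in Cole, Gkatzelis, and Goel (2013). Goldberg and Hartline (2003) study the conflict between truthfulness and envy-freeness for the revenue of digital goods auctions. Bu and Tao (2024) combine truthfulness in expectation with approximate ex post fairness, without payments.

Leaving utility to the buyers is the goal of money-burning mechanisms (Hartline & Roughgarden, 2008; Ezra, Schoepflin, & Shaulker, 2024), which also randomize over logarithmically many degrees of competition. Those works bound total utility, whereas we need a bound for each buyer. Theorem 7 uses Hartline and Roughgarden's observation on exponentially distributed values. Theorem 10 adapts the random sampling method of Dobzinski, Nisan, and Schapira (2012).

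## 2. Model and Definitions

### 2.1 Markets

A market has a set $N$ of $n\ge2$ buyers and a set $M$ of $m$ items. Buyer $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Her utility is her value minus her payment. Let $V_i=\max_S v_i(S)$, and call a bundle attaining this maximum her *favorite*. For a lottery $D$ over bundles, $v_i(D)$ is its expected value.

An allocation $X$ consists of disjoint bundles $X_1,\dots,X_n$. Buyer $i$ is a *winner* if $X_i\neq\emptyset$. The social welfare is $\mathsf{SW}(X)=\sum_i v_i(X_i)$, and $\mathsf{OPT}$ is its maximum. All ties are broken by fixed rules.

### 2.2 Stable Outcomes

A *solution* consists of a set $A\subseteq N$ of admitted buyers, an allocation whose winners belong to $A$, and non-negative item prices $p$. Since bundles are disjoint, any non-negative payments of the winners can be realized by item prices. We therefore often specify payments only.

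**Definition 1.** A solution is **agent envy-free** if $v_i(X_i)-p(X_i)\ge\max\{0,\ v_i(X_j)-p(X_j)\}$ for all $i,j\in A$.

We abbreviate this to *envy-free*. An envy-free solution remains so if we exclude further buyers and leave their bundles unsold.

A *slate* $P$ is a collection of disjoint non-empty bundles. Fix a reserve $r\ge0$. Let $W(P,A)$ be the maximum weight of a matching between $A$ and $P$, where the pair $(i,S)$ weighs $v_i(S)-r$. Put
$$w_i(P,A)=W(P,A)-W(P,A\setminus\{i\}).$$
We use two classical facts on assignment markets.

**Lemma 2.**

(a) (Leonard, 1983) *Take any maximum weight matching, and charge $v_i(S)-w_i(P,A)$ to the buyer $i$ matched with $S$. The result is an envy-free solution with admitted set $A$. Every winner pays at least $r$, and every $i\in A$ has utility $w_i(P,A)$.*

(b) (Shapley, 1962) *If $i\in A\subseteq A'$, then $w_i(P,A)\ge w_i(P,A')$.*

### 2.3 Mechanisms with Buyer Preselection

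**Definition 3.** A **mechanism with preselection** maps each profile of reported valuations, measurably, to a distribution over solutions.

- It is **truthful** if reporting her valuation maximizes each buyer's expected utility, whatever the others report.
- It is **envy-free** if every solution that it outputs is envy-free for the reports.
- It has **ratio** $\alpha$ if its expected welfare is at least $\mathsf{OPT}/\alpha$ on every profile.

A mechanism **without preselection** always admits all of $N$.

By Lemma 2(a), some envy-free solution admitting everybody has welfare $\mathsf{OPT}$. The ratio therefore measures the cost of private information.

### 2.4 Oracles

In Section 4, each reported valuation is given by an oracle. A value query returns $v_i(S)$, a rational number of polynomial length. A demand query returns a bundle maximizing $v_i(S)-p(S)$ for given item prices $p$.

## 3. Results for Combinatorial Valuations

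A *target* assigns to each profile and each buyer $i$ a lottery $D_i$ over bundles and a number $U_i$. It is *truthful* if no buyer gains by misreporting when she receives a bundle drawn from $D_i$ and pays $v_i(D_i)-U_i$, where $v_i$ is her report. Mixing truthful targets with fixed probabilities gives a truthful target.

**Lemma 4.** *Consider a truthful target. Suppose that for each profile there are two random envy-free solutions, $\mathsf{Low}$ and $\mathsf{High}$, such that for every buyer $i$:*

1. *her bundle has distribution $D_i$ in both;*
2. *her expected utilities in them satisfy $u_i^{\mathsf{High}}\le U_i\le u_i^{\mathsf{Low}}$.*

*Then there is a truthful envy-free mechanism with preselection whose expected welfare is $\frac12\sum_i v_i(D_i)$.*

*Proof.* Choose $\gamma_i\in[0,1]$ with $U_i=\gamma_iu_i^{\mathsf{Low}}+(1-\gamma_i)u_i^{\mathsf{High}}$. With probability $1/2$, draw $\mathsf{Low}$ and keep each buyer $i$ independently with probability $\gamma_i$. Otherwise, draw $\mathsf{High}$ and keep her with probability $1-\gamma_i$. Exclude the buyers who are not kept. The output is envy-free.

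On every profile, buyer $i$ receives each non-empty bundle with half the probability that $D_i$ gives it. Her expected utility according to her report is $U_i/2$, so her expected payment is $(v_i(D_i)-U_i)/2$. Hence, whatever her valuation and her report, she gets exactly half the utility that she gets in the target. ∎

### 3.1 The Upper Bound

Let $K=\lceil\log_2n\rceil$, $\lambda_0=1/2$ and $\lambda_1=\dots=\lambda_K=1/(2K)$. The *layered auction with reserve $r$* works as follows.

1. Each buyer independently draws a level $\ell_i\in\{0,\dots,K\}$ with $\Pr[\ell_i\ge k]=2^{-k}$. Let $A_k=\{i:\ell_i\ge k\}$.
2. Choose a slate $P^*$ maximizing $\Phi(P)=\sum_k\lambda_kW(P,A_k)$.
3. Draw $k$ with probability $\lambda_k$, and allocate according to a maximum weight matching between $A_k$ and $P^*$.

Let $D_i^r$ be the distribution of the bundle of buyer $i$. Define
$$\Phi_{-i}(P)=\sum_k\lambda_kW(P,A_k\setminus\{i\}),\qquad G_i=\max_P\Phi(P)-\max_P\Phi_{-i}(P),$$
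$$Y_i=\Phi(P^*)-\Phi_{-i}(P^*)=\sum_{k\le\ell_i}\lambda_kw_i(P^*,A_k),$$
and let $U_i^r=\mathbb E[G_i]$. Given the levels, $G_i$ is the utility of $i$ under VCG payments, while $Y_i$ is her expected utility under the payments of Lemma 2(a).

**Lemma 5.** *For every fixed $r\ge0$, the target $(D_i^r,U_i^r)$ is truthful. Its welfare satisfies $\sum_iv_i(D_i^r)\ge(\mathsf{OPT}-nr)/2$. Moreover, for every buyer $i$,*
$$0\le U_i^r\le\mathbb E[Y_i]\le v_i(D_i^r),\tag{1}$$
$$\mathbb E[Y_i]\le4K\,U_i^r+V_i/n.\tag{2}$$

*Proof.* Fix the levels. The auction selects a slate and $K+1$ matchings so as to maximize their $\lambda$-weighted total weight. The range of possible selections does not depend on the reports. Whatever $i$ reports, her utility is the weight of the selection, evaluated with her true valuation, minus $\max_P\Phi_{-i}(P)$. The truth maximizes the first term, and she cannot affect the second. This proves truthfulness.

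Given the levels, the expected welfare is at least $\Phi(P^*)$. Evaluating $\Phi$ on the slate of an optimal allocation, and using $A_0=N$, gives $\Phi(P^*)\ge(\mathsf{OPT}-nr)/2$.

The definitions give $0\le G_i\le Y_i$. Since the payments of Lemma 2(a) are non-negative, we get (1) and also $Y_i\le V_i$.

To prove (2), fix the levels of the other buyers. Write $G_i(\ell)$, $Y_i(\ell)$ and $P_\ell$ for $G_i$, $Y_i$ and $P^*$ when $\ell_i=\ell$. Let $\ell<K$. Raising $\ell_i$ from $\ell$ to $\ell+1$ leaves $\Phi_{-i}$ unchanged and increases $\Phi(P_\ell)$ by
$$\frac1{2K}\,w_i(P_\ell,A_{\ell+1}\cup\{i\}).$$
For every $k\le\ell$ we have $A_{\ell+1}\cup\{i\}\subseteq A_k$. By Lemma 2(b) and $\sum_k\lambda_k=1$, the increase is at least $Y_i(\ell)/(2K)$. Thus
$$G_i(\ell+1)\ge G_i(\ell)+\frac{Y_i(\ell)}{2K}\ge\frac{Y_i(\ell)}{2K}.$$
Now $\Pr[\ell_i=\ell]\le2\Pr[\ell_i=\ell+1]$ and $\Pr[\ell_i=K]\le1/n$. Therefore
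$$\sum_{\ell}\Pr[\ell_i=\ell]\,Y_i(\ell)\le4K\sum_{\ell}\Pr[\ell_i=\ell]\,G_i(\ell)+\frac{V_i}n.$$
Averaging over the other levels proves (2). ∎

We can now prove the main result.

**Theorem 6.** *For arbitrary combinatorial valuations, there is a truthful envy-free mechanism with preselection that has ratio $O(\log^2n)$. No bound on its running time is claimed.*

*Proof.* Let $\delta=1/(4K)$ and $g=1+\lceil\log_{1+\delta}(2n^2)\rceil$. Then $g\ge2$ and $g=O(\log^2n)$.

*The target.* Let $T_i=\max_{j\ne i}V_j$ and $r_i=T_i/(2n)$. Call the first buyer with the largest $V_i$ the *leader*, and let $V$ be this largest value. Every other buyer has $r_i=r:=V/(2n)$. The target of buyer $i$ is the following mixture.

- With probability $1/4$, she takes part in a second-price auction: if she is the leader, she gets her favorite bundle and pays $T_i$.
- With probability $1/(4n)$, she gets her favorite bundle for free.
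- With probability $1/(4g)$, her target is $(D_i^{r_i},U_i^{r_i})$.
- Otherwise she gets nothing.

Since $r_i$ does not depend on her report, this target is truthful. Apart from the second-price auction, it gives her utility
$$Q_i=\frac{V_i}{4n}+\frac{U_i^{r_i}}{4g}.$$

*Surcharges.* Let $s_0=0$ and $s_j=(r/n)(1+\delta)^{j-1}$ for $1\le j\le g-1$. Consider a run of the layered auction with reserve $r$. For a matched buyer $i$, write $w_i=w_i(P^*,A_k)$. Her *class* is the largest $j$ with $s_j\le w_i$. We claim that her class $j$ satisfies
$$w_i-s_j\le\delta w_i+V_i/n.\tag{3}$$
If $j=0$, then $w_i<r/n$, and $r\le V_i$ because she is matched. If $0<j<g-1$, then $w_i<(1+\delta)s_j$. If $j=g-1$, then $w_i\le V=2nr\le(1+\delta)s_j$. In each case (3) follows.

*The two solutions.* Both $\mathsf{Low}$ and $\mathsf{High}$ choose uniformly among four branches.

1. Only the leader is admitted. She gets her favorite bundle and pays $T_i$.
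2. Only one uniformly random buyer is admitted, and she gets her favorite bundle. She pays 0 in $\mathsf{Low}$ and her value in $\mathsf{High}$.
3. Only the leader is admitted. With probability $1/g$ she gets a bundle drawn from $D_i^{r_i}$. She pays 0 in $\mathsf{Low}$ and her value in $\mathsf{High}$.
4. Run the layered auction with reserve $r$ on all of $N$, and draw $j\in\{0,\dots,g-1\}$ uniformly. Admit the matched buyers of class $j$, except the leader, and give them their bundles. In $\mathsf{Low}$ they pay as in Lemma 2(a). In $\mathsf{High}$ each pays $s_j$ more.

All these solutions are envy-free. In particular, in branch 4 the surcharge is the same on all bundles sold, and it does not exceed the utility of any admitted buyer. In both solutions, every buyer's bundle has the distribution prescribed by the target.

Branch 1 reproduces the second-price part of the target. It remains to compare the utility from the other branches with $Q_i$.

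The leader gets 0 in $\mathsf{High}$. In $\mathsf{Low}$ she gets $V_i/(4n)+v_i(D_i^{r_i})/(4g)$, which is at least $Q_i$ by (1).

Any other buyer gets $V_i/(4n)+\mathbb E[Y_i]/(4g)\ge Q_i$ in $\mathsf{Low}$. In $\mathsf{High}$, by (3) and (2), she gets at most
$$\frac1{4g}\Big(\delta\,\mathbb E[Y_i]+\frac{V_i}n\Big)\le\frac1{4g}\Big(U_i^r+\frac{2V_i}n\Big)\le Q_i.$$
So Lemma 4 applies.

*Welfare.* Since $nr=V/2\le\mathsf{OPT}/2$, the layered auction with reserve $r$ has expected welfare at least $\mathsf{OPT}/4$. The leader contributes at most $V$ to it. Branches 1 and 4 therefore give
$$\sum_iv_i(D_i)\ge\frac V4+\frac{\mathsf{OPT}/4-V}{4g}\ge\frac{\mathsf{OPT}}{16g}.$$
By Lemma 4, the ratio is at most $32g$. ∎

### 3.2 The Lower Bound

Welfare is the sum of the buyers' utility and the seller's revenue. In the next construction, truthfulness limits the former and envy-freeness limits the latter.

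**Theorem 7.** *Let $n\ge4$ and $m\ge2n^{3/2}\ln n$. Every truthful envy-free mechanism with preselection has ratio at least $(\ln n)/6$, even on monotone valuations. The bound persists under Bayesian incentive compatibility, for a suitable known product prior.*

*Proof.* Let $k=\lfloor\sqrt n\rfloor$, and let $H_k$ be the $k$-th harmonic number. For each $\sigma\in[k]^k$, partition $M$ into parts $S_{\sigma,1},\dots,S_{\sigma,k}$, so that any two parts from different partitions intersect. Such partitions exist: if every item chooses its part in every partition independently and uniformly, the probability of failure is at most $k^{2k+2}e^{-m/k^2}<1$.

Index $k^2$ buyers by pairs $(i,c)\in[k]^2$, and call $i$ the *row*. All remaining buyers have valuation zero. A bundle *satisfies* $(i,c)$ if it contains a part of some partition $\sigma$ with $\sigma_i=c$. She values such a bundle at $\theta_{ic}/i$, and any other bundle at 0. The $\theta_{ic}$ are independent exponential variables with mean 1.

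Any choice of one buyer per row can be satisfied simultaneously. The expected maximum of $k$ of the variables is $H_k$, so
$$\mathbb E[\mathsf{OPT}]\ge\sum_{i\le k}H_k/i=H_k^2.$$

In any allocation, the parts that satisfy the satisfied buyers are disjoint, so they come from one partition. Hence these buyers lie in distinct rows, and each of them values the bundles of the others exactly as her own.

*Revenue.* By envy-freeness, all satisfied buyers pay the same amount. All other buyers pay 0. If $s\ge1$ buyers are satisfied, one of them lies in a row $i\ge s$, so the common payment is at most $\max\theta/s$. The expected revenue is thus at most $\mathbb E[\max\theta]=H_{k^2}\le2H_k$.

*Utility.* Let $u(t)$ be the expected utility of $(i,c)$ given $\theta_{ic}=t$, and let $x(t)$ be her probability of being satisfied. We have $u(0)=0$. Incentive compatibility gives $u(t)=\frac1i\int_0^tx(z)\,dz$ (Myerson, 1981). Therefore
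$$\mathbb E[u(\theta_{ic})]=\frac1i\int_0^\infty x(z)e^{-z}dz=\frac1i\Pr[(i,c)\text{ is satisfied}].$$
At most one buyer per row is satisfied, so the total expected utility is at most $H_k$.

The expected welfare is at most $3H_k$, and the ratio is at least $H_k/3\ge(\ln n)/6$. ∎

## 4. Results for Polynomial Time Mechanisms

The configuration LP has a variable $x_{i,S}\ge0$ for each buyer $i$ and non-empty bundle $S$:
$$\max\sum_{i,S}v_i(S)x_{i,S}\quad\text{subject to}\quad\sum_Sx_{i,S}\le1\ \ (i\in N),\qquad\sum_i\sum_{S\ni j}x_{i,S}\le1\ \ (j\in M).$$
Its dual minimizes $\sum_iz_i+q(M)$ subject to $z_i+q(S)\ge v_i(S)$ and $z,q\ge0$. Let $x$ and $(z,q)$ be optimal solutions. Let $L$ be their value, and let $L_{-i}$ be the optimal value without buyer $i$.

Fractional VCG gives bundle $S$ to buyer $i$ with probability $x_{i,S}$ and leaves her utility $L-L_{-i}$. This is a truthful target (Lavi & Swamy, 2011). A *$\beta$-decomposition* of $x$ is a random allocation $X$ with $\Pr[X_i=S]=x_{i,S}/\beta$ for all $i$ and all non-empty $S$.

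**Lemma 8.** *Fix $\beta\ge1$ and a class of valuations. If $x$ has a $\beta$-decomposition on every profile from the class, then the class admits a truthful envy-free mechanism with preselection that has ratio $2\beta$.*

*Proof.* Take as target fractional VCG, used with probability $1/\beta$. Then $U_i=(L-L_{-i})/\beta$, and the welfare is $L/\beta\ge\mathsf{OPT}/\beta$. Both $\mathsf{Low}$ and $\mathsf{High}$ draw $X$ from the decomposition and admit its set of winners $A$.

In $\mathsf{High}$, use the item prices $q$. By complementary slackness, each winner $i$ has utility $z_i\ge0$. By dual feasibility, no bundle gives her more, so the solution is envy-free. Deleting $z_i$ leaves a feasible dual solution for the market without $i$, so $z_i\le L-L_{-i}$. As $i$ wins with probability at most $1/\beta$, we get $u_i^{\mathsf{High}}\le U_i$.

For $\mathsf{Low}$, let $P$ be the slate of $X$ and take $r=0$. Every matching between $A$ and $P$ has weight at most
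$$\sum_{i\in A}\big(z_i+q(X_i)\big)=\mathsf{SW}(X).$$
So $X$ is a maximum weight matching, and we may charge the payments of Lemma 2(a). Buyer $i$ has utility $\mathsf{SW}(X)-\mathsf{SW}(X^{-i})$, where $X^{-i}$ is a maximum weight matching between $A\setminus\{i\}$ and $P$.

The allocation $X^{-i}$ uses only items sold in $X$ and serves only winners of $X$. Hence the numbers $\beta\Pr[X^{-i}_j=S]$ form a feasible LP solution without buyer $i$. This gives $\mathbb E[\mathsf{SW}(X^{-i})]\le L_{-i}/\beta$, and so $u_i^{\mathsf{Low}}\ge U_i$. Lemma 4 completes the proof. ∎

**Theorem 9.** *Given value and demand oracles, there are polynomial time truthful envy-free mechanisms with preselection that have ratio $O(\sqrt m)$ for arbitrary valuations, and ratio 2 when valuations and reports are gross substitutes.*

*Proof.* Demand queries allow us to compute in polynomial time an optimal $x$ with polynomial support, an optimal $(z,q)$, and all the values $L_{-i}$ (Blumrosen & Nisan, 2009).

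For a value $\beta=O(\sqrt m)$ that does not depend on the reports, Lavi and Swamy (2011) compute in polynomial time a $\beta$-decomposition of $x$ supported on polynomially many allocations.

For gross substitutes, a Walrasian equilibrium exists and can be computed in polynomial time (Kelso & Crawford, 1982; Paes Leme & Wong, 2017). Its allocation is an optimal integral solution $x$ (Bikhchandani & Mamer, 1997), so we can take $\beta=1$.

In both cases, the solutions $\mathsf{Low}$ and $\mathsf{High}$ of Lemma 8 have polynomial support, and their payments come from matching computations. The probabilities $\gamma_i$ of Lemma 4 can therefore be computed exactly in polynomial time. ∎

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial time algorithm has ratio $m^{1/2-\epsilon}$ for a fixed $\epsilon>0$, even if incentives and envy are ignored (Lehmann, O'Callaghan, & Shoham, 2002).

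## 5. The Multi-Unit Case

Now the items are identical, and valuations are functions on $\{0,\dots,m\}$. A mechanism *uses a uniform price* if, in each solution, all items have the same price. This is the multi-unit model of Bilò et al. (2022).

**Theorem 10.** *For multi-unit markets, there is a truthful envy-free mechanism with preselection that uses a uniform price and has ratio at most 171.*

*Proof.* With probability $1/2$, run the second-price auction of Theorem 6. Otherwise, exclude a sample $S$ containing each buyer independently with probability $1/2$. Set $p=\mathsf{OPT}(S)/(8m)$, where $\mathsf{OPT}(S)$ is the optimal welfare of the sample. Visit the other buyers in a fixed order, and admit them as long as at least $\lfloor m/2\rfloor$ items remain. Each admitted buyer takes her preferred quantity up to $\lfloor m/2\rfloor$ at price $p$ per item.

In the second branch all admitted buyers face the same menu, and nobody affects her own menu or admission. So the mechanism is truthful and envy-free.

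If some $V_i\ge\mathsf{OPT}/16$, the first branch contributes at least $\mathsf{OPT}/32$. Otherwise, fix an optimal allocation. The sample's share of its welfare has mean $\mathsf{OPT}/2$ and variance at most $\mathsf{OPT}^2/64$. By Chebyshev's inequality, with probability at least $3/4$ both $S$ and $N\setminus S$ have a share of at least $\mathsf{OPT}/4$. Condition on this event.

If a buyer is turned away, at least $m/2$ items were sold, and the welfare is at least $pm/2\ge\mathsf{OPT}/64$. If not, every buyer outside $S$, with at most one exception, could take her optimal quantity. Their total utility is then at least $\mathsf{OPT}/4-\mathsf{OPT}/16-pm\ge\mathsf{OPT}/16$. The expected welfare is thus at least $3\,\mathsf{OPT}/512$. ∎

We now show that no constant ratio is possible without preselection. The key fact is that identical buyers cannot lose utility when their values rise together.

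Fix a truthful envy-free mechanism without preselection, a valuation $v$, and a step function $e(h)=\mathbf 1[h\ge d]$ with $d\ge1$. Fix also a non-empty set $B$ of buyers and the reports outside $B$. For $t\in\mathbb R_{\ge0}^B$, let each $i\in B$ have valuation $v+t_ie$. Let $u_i(t)$ be her expected utility, and let $x_i(t)$ be her probability of getting at least $d$ items. For $i,j\in B$, truthfulness and envy-freeness give
$$u_i(t_i',t_{-i})\ge u_i(t)+(t_i'-t_i)\,x_i(t),\tag{4}$$
$$u_j(t)\ge u_i(t)+(t_j-t_i)\,x_i(t).\tag{5}$$
Applying (5) in both directions shows that
$$t_i>t_j\ \Longrightarrow\ x_i(t)\ge x_j(t).\tag{6}$$
It also shows that at $t=s\mathbf 1$ all buyers of $B$ have the same utility, which we denote by $\varphi(s)$. Define
$$y(s)=\lim_{\epsilon\downarrow0}\ \inf\{x_i(t):i\in B,\ \|t-s\mathbf 1\|_\infty\le\epsilon\}.$$

**Lemma 11.** *For $0\le s_1<s_2$, we have $\varphi(s_2)-\varphi(s_1)\ge(s_2-s_1)\inf_{s_1<s<s_2}y(s)$. In particular, $\varphi$ is non-decreasing.*

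*Proof.* Suppose that $\|t-s\mathbf 1\|_\infty\le\epsilon$, and change the coordinates of $t$ to $s$ one at a time. By (4), each change alters the utility of the buyer concerned by at most $\epsilon$. By (5), the utilities within $B$ always differ by at most $2\epsilon$. Hence
$$|u_i(t)-\varphi(s)|\le3|B|\epsilon.\tag{7}$$
So $\varphi$ is Lipschitz, and it suffices to prove $\varphi'(s)\ge y(s)$ at every $s>0$ where the derivative exists.

We use induction on $|B|$. The case $|B|=1$ follows from (4). Otherwise, pick $z\in B$ and freeze $t_z=s$. Let $\tilde\varphi$ and $\tilde y$ be the functions associated with $B\setminus\{z\}$, so that $\tilde\varphi(s)=\varphi(s)$.

Let $\eta>0$. Choose $\epsilon_0\in(0,\eta)$ such that $x_z(t)\ge y(s)-\eta$ whenever $\|t-s\mathbf 1\|_\infty\le2\epsilon_0$. Let $c$ be the infimum of $\tilde y$ on $(s,s+\epsilon_0)$, and choose $\epsilon\in(0,\epsilon_0)$ with $\tilde y(s+\epsilon)<c+\eta$. By induction,
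$$\tilde\varphi(s+\epsilon)\ge\varphi(s)+c\epsilon.$$

By the definition of $\tilde y$, there is a sequence of profiles $t$ with $t_z=s$, whose other coordinates tend to $s+\epsilon$, and in each of which some $i\in B\setminus\{z\}$ has $x_i(t)<c+\eta$. Along this sequence, (5) and (7) for $B\setminus\{z\}$ give
$$u_z(t)\ge\tilde\varphi(s+\epsilon)-\epsilon(c+\eta)-o(1)\ge\varphi(s)-\eta\epsilon-o(1).$$
Now raise $t_z$ to $s+\epsilon$. By (4), the utility of $z$ grows by at least $\epsilon(y(s)-\eta)$. The resulting profiles tend to $(s+\epsilon)\mathbf 1$, so (7) yields
$$\varphi(s+\epsilon)\ge\varphi(s)+\epsilon\,(y(s)-2\eta).$$
Since $0<\epsilon<\eta$ and $\eta$ is arbitrary, $\varphi'(s)\ge y(s)$. ∎

**Theorem 12.** *Consider multi-unit markets with $m\ge n$ and monotone valuations. Every truthful envy-free mechanism without preselection has ratio $\Omega(\sqrt{\log n/\log\log n})$. If it uses a uniform price, its ratio is $\Omega(\log n/\log\log n)$.*

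*Proof.* Let $\alpha\ge1$ be the ratio, and put $b=2\lceil3\alpha\rceil$ and $J=\lfloor\log_bn\rfloor$. We show that $J\le6\alpha b$ in general, and that $J\le6\alpha$ under a uniform price. Since $n<b^{J+1}$, both claims follow. We may assume $J\ge1$.

Choose nested sets $B_0\supset\dots\supset B_J$ with $|B_j|=k_j:=b^{J-j}$. Let $C_j=B_j\setminus B_{j+1}$ for $j<J$, and let $C_J=B_J$. Then $|C_j|\ge5k_j/6$. Buyers outside $B_0$ have valuation zero.

For $1\le j\le J$, let $d_j=\lfloor2m/k_{j-1}\rfloor$ and $e_j(h)=\mathbf 1[h\ge d_j]$. The $d_j$ are increasing, and $m\ge n$ gives $d_j>4m/(3k_{j-1})$. Thus $k_{j-1}/2$ buyers can receive $d_j$ items each, but fewer than $3k_{j-1}/4$ can. In particular,
$$\text{in every allocation, some buyer of }C_{j-1}\text{ gets fewer than }d_j\text{ items.}\tag{8}$$

Define $v^0=0$ and $v^j=v^{j-1}+(\tau_j+1)e_j$. Write $R_j=v^{j-1}(m)$. The number $\tau_j>mR_j$ is chosen large enough in terms of $n$, $\alpha$ and $R_j$, as specified below. In profile $j$, the buyers of $B_j$ have valuation $v^j$. For each $l<j$, the buyers of $C_l$ have valuation $v^l+\tau_{l+1}e_{l+1}$. Let $\varphi_j$ be the expected utility of a buyer of $B_j$ in profile $j$, so that $\varphi_0=0$.

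*Utility accumulates.* We pass from profile $j-1$ to profile $j$ in two moves. First, all of $B_{j-1}$ raises the coefficient of $e_j$ from 0 to $\tau_j$. By Lemma 11, their utility does not decrease. Then $B_j$ raises it from $\tau_j$ to $\tau_j+1$.

Consider any profile in which the coefficients of $B_j$ lie in $(\tau_j,\tau_j+1)$ and the other buyers are as in profile $j$. There $\mathsf{OPT}\ge\tau_jk_{j-1}/2$, so
$$nR_j+(\tau_j+1)\sum_{i\in B_{j-1}}x_i\ \ge\ \frac{\tau_jk_{j-1}}{2\alpha}.$$
We take $\tau_j$ large enough for this to imply $\sum_{i\in B_{j-1}}x_i\ge k_{j-1}/(3\alpha)$. As $k_j\le k_{j-1}/(6\alpha)$, some $z\in C_{j-1}$ has $x_z\ge1/(6\alpha)$. By (6), applied to $B_{j-1}$, so does every buyer of $B_j$. Lemma 11, applied to $B_j$, now gives $\varphi_j\ge\varphi_{j-1}+1/(6\alpha)$. Hence
$$\varphi_J\ge J/(6\alpha).\tag{9}$$

*Envy-freeness bounds it.* Fix an envy-free solution for profile $J$ that admits everybody. The buyers of $C_j$ are identical, so they have a common utility $\pi_j$. By (8), $\pi_0=0$.

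For $j\ge1$, some buyer of $C_j$ values her own bundle according to $v^j$. This follows from (8) if $j<J$, and it is immediate if $j=J$. The buyers of $C_{j-1}$ have valuation $v^j-e_j$ and do not envy her, so $\pi_j\le\pi_{j-1}+1$.

If some buyer of $C_j$ gets fewer than $d_j$ items, the same comparison gives $\pi_j\le\pi_{j-1}$. Otherwise $C_j$ holds at least $5k_jd_j/6>m/b$ items, which can happen for at most $b$ indices $j$. Therefore $\pi_J\le b$, and (9) gives $J\le6\alpha b$.

Finally, suppose that the solution has a uniform price $p$, and let the buyer of $C_J$ get $h$ items. If $h<d_1$, then $\pi_J=0$. Otherwise, let $j$ be the largest index with $d_j\le h$, and take $z\in C_{j-1}$ as in (8). Buyer $z$ values her own bundle at most $R_j$, so
$$R_j\ \ge\ \pi_{j-1}\ \ge\ R_j+\tau_j-ph\ =\ \pi_J-1.$$
It follows that $p\ge\tau_j/m>R_j$. By individual rationality, $z$ gets nothing, so $\pi_{j-1}=0$ and $\pi_J\le1$. Now (9) gives $J\le6\alpha$. ∎

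For monotone valuations, the uniform price bound is tight up to the factor $\log\log n$. Draw $j\in\{0,\dots,\lfloor\log_2n\rfloor\}$ uniformly, and sell $2^j$ lots of $\lfloor m/2^j\rfloor$ items by a Vickrey auction, at most one per buyer. This is truthful and envy-free for all buyers. Rank the bundles of an optimal allocation by decreasing size. Those of ranks $2^j,\dots,2^{j+1}-1$ each fit in a lot, so the ratio is at most $\log_2n+1$.

## 6. Final Remarks and Future Work

The main question left open is the gap between $\Omega(\log n)$ and $O(\log^2n)$ for arbitrary valuations. In Theorem 6, one logarithm comes from the range of the surcharges and the other from their precision.

The construction in Theorem 7 relies on complementarities, so a constant ratio may be possible for submodular or subadditive valuations. We also do not know whether the factor 2 for gross substitutes is optimal. Finally, Lemma 4 needs risk-neutral buyers. It would be interesting to know whether preselection allows a polylogarithmic ratio when truthfulness must hold for every outcome of the coins.
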